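# Time-optimal consensus on known networks: subquadratic bandwidth for every hierarchically computable function of short values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how much bandwidth $n$ agents need in order to reach consensus as early as flooding does. Following Rossi and Pavone, bandwidth is the largest number of bits on the air at one instant; for flooding it is quadratic in $n$. We assume a static network of diameter $D$ that is known to the agents, and unrestricted local computation. We show that *every* commutative and associative operator on $b$-bit values can be evaluated at the flooding time, without error, with expected bandwidth $O(\min\{(nD)^{3/2},n^{9/5}\}\,b^8\log^3 n)$. For $b,D=n^{o(1)}$ this is $n^{3/2+o(1)}$, and we prove that this exponent is optimal for the class. The main tool is a cancellation law that holds in every finite commutative semigroup. For sums we also give a tunable algorithm that finishes at most $\sigma$ rounds after flooding, with bandwidth $O(n\log n+(b+\log n)m^{3/2})$, where $m=n/(\sigma+1)$. This is optimal up to logarithmic factors when the second term dominates and $m$ exceeds a constant.

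## I. Introduction

Estimation, voting and task allocation in robotic networks require all agents to learn a function of their initial values. Rossi and Pavone [1] proposed to measure such algorithms by their *bandwidth complexity*, the peak number of bits in transmission across the network. They singled out the *hierarchically computable* functions, which are built from a commutative and associative operator with short intermediate results. A spanning tree computes these functions with little bandwidth. The time-optimal algorithm in [1], however, is flooding, with bandwidth of order $n^2(b+\log n)$, and their tunable algorithm has the same bound at its time-optimal end.

Several communities have studied neighboring questions. In Control Systems, Hendrickx et al. [2] showed that scalar linear iterations cannot always average in $D$ steps on a known graph, while trees may need twice the radius. In Information Theory, the literature on sum-networks [3], [4] studies the rate at which several terminals can learn a sum. In Computer Science, duplicate-insensitive sketches give approximate aggregates along overlapping routes [5], and streaming algorithms that support deletions can be replaced by linear sketches [6]. To our knowledge, no subquadratic bound has been published for exact time-optimal consensus with an arbitrary operator.

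*Motivation*: To finish at the flooding time, information must reach distant agents along shortest paths, and the partial results on these paths overlap. Overlaps are harmless for MAX. For a sum, one can hope to remove them by subtraction.

A general operator offers neither remedy. For example, suppose that agents share a resource and each holds a table of its utility for every possible allotment. Tables combine by max-plus convolution. Counting an agent twice changes the answer, and an agent cannot be subtracted from a combined table. Any operator reduces to sums through a histogram, but this takes $2^b$ counters. We therefore ask: *is there a hierarchically computable function for which the quadratic bandwidth of flooding is unavoidable?*

*Statement of contributions*: We obtain three results for known static networks.

1. The answer is no for short values. Every hierarchically computable function has a randomized, error-free, time-optimal algorithm with expected bandwidth $O(\min\{(nD)^{3/2},n^{9/5}\}\,b^8\log^3n)$ (Theorem IV.7). Local computation is not required to be efficient.
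2. Time-optimal summation needs bandwidth $\Omega(b(n/\log n)^{3/2})$ on some networks of constant diameter (Proposition III.1). Hence the exponent of the class is exactly $3/2$ when $b,D=n^{o(1)}$. For unrestricted diameter we only place it between $3/2$ and $9/5$.
3. For sums, on networks of any diameter, a delay of $\sigma$ rounds divides the bandwidth by $(\sigma+1)^{3/2}$, down to an additive $O(n\log n)$ term (Proposition V.1). Proposition III.1 matches this rate up to logarithmic factors.

*Organization*: Section II describes the model. Section III proves the lower bound. Section IV proves the cancellation law and the main theorem. Section V presents the tunable algorithm, and Section VI discusses limitations.

## II. Problem setup

### A. Agent and network model

The network is a connected undirected graph $G$ on $V=\{1,\dots,n\}$, $n\ge2$, with diameter $D$. We write $\mathrm{ecc}(v)=\max_s \mathrm{dist}(s,v)$. Logarithms are binary.

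As in [2], and unlike in [1], each agent knows $G$ and its own position. This describes a static network that runs consensus repeatedly; the one-time cost of learning $G$ is not counted. Initial values become available at time $0$. Local computation is unrestricted and instantaneous.

### B. Model of communication

Agents communicate by local broadcast, and each agent transmits one message at a time. A message carries the sender's identifier, so it has at least $\log n$ bits. A transmission reaches all neighbors when it ends. Its duration is chosen by an adversary and is at most one time unit (the parameter $d$ of [1] is set to $1$). In a *synchronous* execution, transmissions occur in rounds of length exactly $1$.

### C. Complexity measures

The *bandwidth* of an algorithm on $G$ is the largest total size of the messages in transmission, over all inputs, executions and instants. For a randomized algorithm, *expected bandwidth* is the maximum over inputs of the expectation of the peak over executions and instants.

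An algorithm has *slack* $\sigma\in\{0,\dots,n-1\}$ if every agent $v$ outputs by time $\mathrm{ecc}(v)+\sigma$. It is *time-optimal* if it has slack $0$, as flooding does.

We describe algorithms in rounds. A *courier* is a packet that follows a prescribed route, one hop at a time, inside the messages of the agents on that route.

**Lemma II.1 (From rounds to asynchronous executions).** *Assume that each message of a synchronous algorithm has at most $F_0$ bits besides couriers, and that the maximum sizes of the couriers sum to at most $F_1$. Then the algorithm can be run asynchronously with the same slack and bandwidth $O(n(F_0+\log n)+F_1)$.*

*Proof.* Use the local synchronizer of [7]. Each agent broadcasts in every round, and starts round $t+1$ once its own and its neighbors' round-$t$ transmissions have ended. By induction, round $t$ ends by time $t$. At any instant each agent has at most one message on the air, and each courier is in at most one of these messages. ∎

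### D. Model of computation

Agent $s$ holds $x_s\in\mathcal X$. A function is *hierarchically computable on $b$-bit values* if $f(x)=x_1*\dots*x_n$, where $*$ is a commutative and associative operator on $\mathcal X$ and $|\mathcal X|\le 2^b$, with $b\ge1$ an integer. Thus $\mathcal X$ includes all intermediate results. If only products of at most $n$ inputs are short, one can record the number of factors and merge all longer products into one overflow value. This adds $O(\log n)$ to $b$.

### E. Nomenclature

*Multisets.* A multiset of values is a vector $u\in\mathbb N^{\mathcal X}$, and $[z]$ is the multiset with the single element $z$. We write $f(u)$ for the product of the elements of $u$; the empty product is a newly adjoined identity. We write $u\sim u'$ if $f(u)=f(u')$. Adding the same multiset to both sides preserves $\sim$.

*Collectors and pieces.* Fix a root $v$, a set $C$ of marked agents and an integer $r\ge1$. Take a shortest-path tree rooted at $v$ and process it from the leaves up.

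- The *load* of $u$ is the sum of the loads of its non-collector children, plus one if $u\in C$.
- Agent $u$ is a *collector* if its load exceeds $r$ or $u=v$.
- The components left after deleting the collectors from the tree are the *pieces*.

There are at most $|C|/r$ collectors besides $v$. Each piece contains at most $r$ marked agents, and the parent of its top agent is a collector.

## III. A lower bound on the bandwidth complexity of fast consensus

The proof uses a device from sum-networks [4]: a terminal that receives the other summands by separate routes forces the bottleneck to reveal a partial sum. The arrangement in blocks resembles the tensor-product construction of [8].

**Proposition III.1 (Lower bound for summation).** *Assume that $m=n/(\sigma+1)$ exceeds a suitable absolute constant. There is an $n$-agent network of diameter $21(\sigma+1)$ on which computing the sum modulo $2^b$ with slack $\sigma$ requires expected bandwidth $\Omega(b(m/\log m)^{3/2})$. This holds even for synchronous randomized algorithms in which each agent may err with probability $1/10$.*

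*Proof.* **The network.** Let $g=2^\tau$. Below, $i,i'\in\{1,\dots,g\}$, $j\in\{1,\dots,\tau\}$ and $A,B\subseteq\{1,\dots,\tau\}$. Form a four-layer graph with sources $s_{iA}$, sinks $t_{i'B}$, and the edges of the following paths:

$$s_{iA}-p_{ij}-p'_{i'j}-t_{i'B}\quad(j\in A\cap B),\qquad s_{iA}-z_A-z'_B-t_{i'B}\quad(A\cap B=\emptyset).$$

Every source has a three-edge path to every sink. Add one hub adjacent to all sources and another adjacent to all sinks. The graph has $O(g^2\tau)$ edges.

Replace each edge by a path of length $\ell=3(\sigma+1)$. Every vertex now lies on a hub-to-hub path of length $5\ell$, so the diameter is at most $5\ell$. Attach to every source and sink a pendant path of length $2\ell$, and call its end a *tip*. The diameter becomes $7\ell$.

Choose the largest $\tau$ that gives at most $n$ vertices, so that $g=\Omega(\sqrt{m/\log m})$. Pad to $n$ vertices with leaves at the first hub, which leaves the diameter unchanged. All agents must output by time $T=7\ell+\sigma$.

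Give the source tips independent uniform inputs $x_{iA}$, and all other agents input $0$. Let $\omega$ denote all random coins.

**The cut.** Fix an integer $y$ with $\sigma<y<\ell-\sigma$. On each subdivided middle edge $e$, take the agent at distance $y$ from the source-side end. These agents separate the source tips from the sink tips. Put $\eta=3\ell+y$, and let $M_e$ be the messages that the agent on $e$ sends in rounds $1,\dots,\eta+\sigma+1$.

This agent is at distance $\eta$ from the tips of the sources adjacent, before subdivision, to an end of $e$. Its distance from all other source tips is at least $\eta+2(\ell-y)>\eta+\sigma$. Given $\omega$, therefore, $M_e$ depends only on the inputs of the adjacent sources, and its first $\eta$ rounds depend on no input.

Similarly, the agent is at distance $7\ell-\eta$ from the tips of the adjacent sinks, and at distance more than $7\ell-\eta+\sigma$ from the others. A round-$t$ message can affect an output only within distance $T-t+1$. So, given $\omega$, a sink tip's output is a function of the $M_e$ on the middle edges adjacent to its sink.

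**The information on the cut.** Fix $i,i'$, and let $M$ consist of the transcripts on the $\tau$ edges $p_{ij}p'_{i'j}$. For $B\neq\emptyset$ let

$$Y_B=\sum_{A\cap B\ne\emptyset}x_{iA}\pmod{2^b}.$$

Consider the transcripts that determine the output at the tip of $t_{i'B}$. Those in $M$ depend only on summands of $Y_B$, and the others depend on none of these summands. Given $M$ and $\omega$, draw fresh values for the remaining inputs, compute the output, and subtract the fresh values. This recovers $Y_B$ with probability at least $9/10$. Fano's inequality gives $I(Y_B;M\mid\omega)\ge0.9b-0.47\ge0.4b$.

With $Y_\emptyset=0$, we have $Y_{\{1,\dots,\tau\}}-Y_{\overline B}=\sum_{\emptyset\ne A\subseteq B}x_{iA}$. By Möbius inversion, the $g-1$ variables $Y_B$ determine the $g-1$ inputs $x_{iA}$ with $A\neq\emptyset$. They are therefore independent and uniform, and $H(M)\ge0.4b(g-1)$.

Each message has at least $\log n$ bits, so recording its sender, round and length costs only a constant factor. Hence $M$ contains $\Omega(bg)$ transmitted bits in expectation. Sum over the $g^2$ pairs $(i,i')$ and over at least $\sigma+1$ positions $y$, and divide by the $T=O(\sigma+1)$ rounds. The expected peak is $\Omega(bg^3)$. ∎

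## IV. Tightness of the lower bound at small diameter, and a subquadratic bound for all networks

We first show that, apart from a short list of exceptions, the inputs behave like elements of an abelian group. The group depends on the inputs and is discovered as they spread, so we cannot fix a modulus in advance. We therefore construct a summation schedule over the integers with short coefficients, and then combine the two ingredients.

### A. A cancellation law for arbitrary operators

Let $\kappa=2b+2$. A *swap* over $\Delta\subseteq\mathcal X$ is a pair $u\sim u'$ of multisets over $\Delta$, each of size $b+1$. Let $\Lambda(\Delta)\subseteq\mathbb Z^{\mathcal X}$ be the group generated by the differences $u-u'$ of such pairs. The next lemma adapts an exchange argument of Eisenbrand and Shmonin [9].

**Lemma IV.1 (Compression).** *Let $z_1,\dots,z_N$ be values, not necessarily distinct, and let $y\in\mathbb N^N$. There is $y'\in\mathbb N^N$, with the same coordinate sum and fewer than $\kappa$ nonzero coordinates, such that $\sum y'_i[z_i]\sim\sum y_i[z_i]$. The difference of these two multisets lies in $\Lambda(\{z_1,\dots,z_N\})$.*

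*Proof.* If the support of $y$ has at least $\kappa$ indices, it has at least $\binom{2b+2}{b+1}>2^b$ subsets of size $b+1$. Two of them have the same product. Subtract the lexicographically larger indicator vector from $y$ and add the smaller. This applies a swap, preserves the coordinate sum and decreases $y$ lexicographically. It can be repeated only finitely often. ∎

A set or multiset $Q$ *absorbs* a value $z$ if $[z]+u\sim u'$ for some multisets $u,u'$ of size at most $\kappa$ whose elements occur in $Q$. Repetitions in $u,u'$ are unrestricted. Each $Q$ absorbs its own elements, enlarging $Q$ preserves absorption, and the empty set absorbs nothing.

**Lemma IV.2 (Few values escape absorption).**

*(a) In any list of values, fewer than $\kappa$ entries are not absorbed by the other entries.*

*(b) If each entry is sampled independently with probability $q$, the expected number of entries not absorbed by the sample is at most $\kappa/q$.*

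*(c) Every $Q\subseteq\mathcal X$ has a subset of size at most $\kappa^2$ that absorbs all of $Q$.*

*Proof.* (a) Apply Lemma IV.1 to any $\kappa$ entries, with $y=(1,\dots,1)$. Some $y'_i$ is zero, and the resulting relation says that the other $\kappa-1$ entries absorb $z_i$.

(b) This is the sampling argument of [10]. Let $p_i$ be the probability that the sampled entries other than $i$ do not absorb $z_i$. This event is independent of whether $i$ is sampled. Applying (a) to the sample gives $q\sum_i p_i\le\kappa$.

(c) Suppose $|Q|>2\kappa$. Choose a random $2\kappa$-subset and one further random element. By (a) and symmetry, the subset fails to absorb that element with probability less than $1/2$. So some $2\kappa$-subset leaves fewer than $|Q|/2$ elements unabsorbed. Repeat on these elements, and take them all once at most $2\kappa$ remain. At most $b+1$ steps are needed, which use at most $2\kappa(b+1)=\kappa^2$ elements. ∎

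Congruence modulo $\Lambda(\Delta)$ does not by itself imply equal products, because a chain of swaps may pass through negative multiplicities. The next proposition shows that polynomially many absorbing multisets repair this, however long the chain is.

We use the Steinitz lemma in the form of [11]: *for any norm on $\mathbb R^N$, finitely many vectors of norm at most $W$ that sum to zero can be ordered so that every partial sum has norm at most $NW$.* It plays a similar role in integer programming [12].

**Proposition IV.3 (Cancellation law).** *Let $L=4\kappa^6$. Assume that each of the multisets $Q_1,\dots,Q_L$ absorbs every value in $\Delta$, and put $Q=Q_1+\dots+Q_L$. If $X,Y$ are multisets over $\Delta$ with $X-Y\in\Lambda(\Delta)$, then $X+Q\sim Y+Q$.*

*Proof.* We may assume $\Delta\ne\emptyset$, so that every $Q_j$ is nonempty.

**Building a buffer.** By Lemma IV.2(c), each $Q_j$ contains a set $B_j$ of at most $\kappa^2$ values that absorbs all of $Q_j$. Apply Lemma IV.1 to the list $f(B_1),\dots,f(B_L)$ with unit multiplicities. We get $\sum_jB_j\sim\sum_jy'_jB_j$, where some $y'_j$ is at least $M:=L/\kappa=4\kappa^5$.

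Fix this $j$ and write $B=B_j$. Then $Q\sim MB+Z$ for some multiset $Z$, so it suffices to prove $X+MB\sim Y+MB$. We call $MB$ the *buffer*.

**Expressing values in the buffer.** For $z\in\Delta$, take $[z]+u\sim w$ with $u,w$ over $Q_j$ of size at most $\kappa$. Summing the absorption relations of their elements gives $u+u'\sim u''$ and $w+w'\sim w''$, where the four new multisets are over $B$ and have size at most $\kappa^2$. Hence

$$[z]+u''+w'\;\sim\;[z]+u+u'+w'\;\sim\;w+w'+u'\;\sim\;w''+u'.$$

So $[z]+\alpha(z)\sim\beta(z)$, with $\alpha(z),\beta(z)$ over $B$ and of size at most $2\kappa^2$. Extend $\alpha$ and $\beta$ linearly, and put $\phi=\beta-\alpha$. For any swap $(u,w)$ over $\Delta$,

$$\beta(u)+\alpha(w)\;\sim\;u+\alpha(u)+\alpha(w)\;\sim\;w+\alpha(w)+\alpha(u)\;\sim\;\beta(w)+\alpha(u).\tag{1}$$

**Turning $X$ into $Y$.** Write $X-Y=\sum_i(u_i-w_i)$, where the $(u_i,w_i)$ are swaps. Consider the following moves, each of which preserves the product.

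- For each element $z$ of $X$, counted with multiplicity, delete it and replace $\alpha(z)$ by $\beta(z)$ in the buffer.
- For each element $z$ of $Y$, create it and replace $\beta(z)$ by $\alpha(z)$ in the buffer.
- For each $i$, replace $\beta(u_i)+\alpha(w_i)$ by $\beta(w_i)+\alpha(u_i)$ in the buffer, using (1).

The changes to the buffer sum to $\phi\big(X-Y-\sum_i(u_i-w_i)\big)=0$. Each move withdraws at most $W=2\kappa^3$ elements and deposits at most $W$. Its change is thus a vector in $\mathbb R^B$ of maximum norm at most $W$.

Order the moves by the Steinitz lemma. Before each move, every multiplicity in the buffer is at least $M-\kappa^2W\ge W$, so the move can be performed. At the end $X$ has been replaced by $Y$, and the buffer is $MB$ again. ∎

### B. A summation schedule with short integer coefficients

A *word* is a vector $a\in\mathbb N^V$, and its *weight* is its coordinate sum. In a *schedule*, agent $s$ initially holds the unit vector $e_s$. Agents may add words they hold, with repetitions, and may broadcast words. A schedule depends only on $G$, so every agent knows all of its words in advance. Put

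$$J=\lceil\log n\rceil,\qquad K=n^{5D},\qquad\gamma=\lceil(J+2)\log K\rceil=O(D\log^2n),$$

$$r=\lceil\sqrt{n/\gamma}\,\rceil,\qquad k=4r\gamma.$$

**Lemma IV.4 (Integer schedule).** *Assume $k\le n$. There is a schedule in which each agent $v$ holds, at time $\mathrm{ecc}(v)$, words $a_v^+,a_v^-$ with $a_v^+-a_v^-=\mathbf 1$. Each message contains $k$ words besides couriers. There are at most $n^2/r$ couriers, of two words each. Every word has weight $2^{O(\gamma)}$.*

The construction uses random linear coding [13]. Step 2 is a net argument of the kind used for random matrices [14], and Step 3 follows the Fourier proof of Kronecker's theorem [15].

*Proof.* **Step 1: mixing.** The *pool* of agent $u$ in round $t$ consists of $e_u$ and the mixing words it received in round $t-1$. In each round $t\le D$, the agent broadcasts $k$ mixing words, each the sum of an independent uniformly random subset of its pool. Pools have at most $n^2$ members, so all weights are at most $n^{2D}$.

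Fix $v$, and form collectors and pieces with root $v$ and $C=V$. For $u\ne v$, put $t(u)=\mathrm{ecc}(v)-\mathrm{dist}(u,v)+1$. A collector $w$ *reads* $e_w$ and the round-$t(u)$ mixing words of each child $u$. It holds them at time $\mathrm{ecc}(v)-\mathrm{dist}(w,v)$. Let $\mathcal A_v$ be the list of all words read. It has at most $n^2$ entries.

**Step 2: the words read detect every coordinate.** Let $\|\cdot\|$ denote distance to the nearest integer. We claim that the random subsets can be fixed so that, for all $v$ and all $\theta\in[-\frac12,\frac12]^V$,

$$\max_s|\theta_s|\ge1/K\quad\Longrightarrow\quad\max_{a\in\mathcal A_v}\|a\cdot\theta\|\ge2^{-\gamma}.\tag{2}$$

Given such a $\theta$, let $U_i=\{s:|\theta_s|\ge K^{-i}\}$. Since $U_1\neq\emptyset$, some $1\le i\le J$ satisfies $|U_{i+1}|\le2|U_i|$. Round each coordinate of $\theta$ toward zero to a multiple of $K^{-i-1}$. The result $\theta'$ has support $U_{i+1}$, and $|\theta'_s|\ge K^{-i}$ exactly on $U_i$.

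Call $(i,\theta')$ a *test* of size $\nu=|U_i|$. The number of tests of size $\nu$ is at most $J(nK^{J+1}+1)^{2\nu}\le2^{2\gamma\nu}$. A test *passes* if $\|a\cdot\theta'\|\ge2^{-D}K^{-i}$ for some $a\in\mathcal A_v$.

Fix a test. If $U_i$ contains a collector, the test passes. Otherwise $U_i$ meets at least $\nu/r$ pieces. In each of them, choose a tree path $u_1,u_2,\dots$ from a member of $U_i$ to the top of the piece. These paths are disjoint and have at most $D$ agents each.

Say that $u_j$ *fails* if, in round $t(u_j)$, its pool contains a word with $\|a\cdot\theta'\|\ge2^{1-j}K^{-i}$ but all its mixing words have $\|a\cdot\theta'\|<2^{-j}K^{-i}$. Of two subsets that differ only in such a pool word, at least one has a sum reaching the latter threshold. So $u_j$ fails with probability at most $2^{-k}$, conditionally on all earlier rounds and on the other agents' choices in the same round.

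A path without a failure makes the test pass. Take a union bound over the position of a failure on each path, and expose the rounds in order. The probability that the test does not pass is at most

$$(D2^{-k})^{\nu/r}\le2^{-3\gamma\nu}.$$

Summing over all $v$ and all tests gives at most $n\sum_{\nu\ge1}2^{-\gamma\nu}<1$. Fix subsets for which every test passes. The word that passes the test obtained from $\theta$ satisfies

$$\|a\cdot\theta\|\ge2^{-D}K^{-i}-n^{2D}K^{-i-1}\ge K^{-i-1}\ge2^{-\gamma},$$

which proves (2).

**Step 3: a short integer combination.** Let $T=2^{4\gamma}$, and on $[-\frac12,\frac12]^V$ define

$$\Phi(\theta)=\prod_{a\in\mathcal A_v}\cos^{2T}(\pi\,a\cdot\theta).$$

We have $\cos^{2T}(\pi z)=\sum_{|\lambda|\le T}c_\lambda e^{2\pi\mathrm i\lambda z}$, with all $c_\lambda>0$ and $c_0\ge1/(2T+1)$. Hence $\int\Phi\ge(2T+1)^{-n^2}$.

Where $\max_s|\theta_s|<1/K$, we have $\cos(2\pi\mathbf 1\cdot\theta)\ge\frac12$. Elsewhere, (2) and the inequality $\cos^2(\pi z)\le1-4\|z\|^2$ give $\Phi\le\exp(-2^{2\gamma+2})$. Since $2^\gamma\ge n^{15}$,

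$$\int\Phi(\theta)\cos(2\pi\mathbf 1\cdot\theta)\,d\theta\;\ge\;\tfrac12(2T+1)^{-n^2}-\tfrac32\exp(-2^{2\gamma+2})\;>\;0.$$

So the frequency $\mathbf 1$ occurs in $\Phi$. That is, $\mathbf 1=\sum_{a\in\mathcal A_v}\lambda_aa$ for some integers $|\lambda_a|\le T$.

**Step 4: couriers.** Each collector forms the two words $\sum_{\lambda_a>0}\lambda_aa$ and $\sum_{\lambda_a<0}|\lambda_a|a$, summing over the words it reads. It sends them up the tree in a courier, which reaches $v$ at time $\mathrm{ecc}(v)$. Agent $v$ adds these pairs to its own pair and obtains $a_v^+$ and $a_v^-$. There are at most $n/r$ couriers for each $v$, and all weights are at most $n^2Tn^{2D}=2^{O(\gamma)}$. ∎

### C. Bandwidth complexity of the time-optimal algorithm

**Proposition IV.5 (Bound for small diameter).** *Assume that $f$ is hierarchically computable on $b$-bit values. On every known network, $f$ has an error-free time-optimal algorithm whose bandwidth is $O((nD)^{3/2}b^8\log^3n)$, both in expectation and, for each input, with probability at least $1-2/n^2$.*

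*Proof.* If $k>n$, then $\gamma=\Omega(n)$. In that case, and also if $L>\sqrt n$, flooding meets the bound. Assume therefore that $k\le n$ and $L\le\sqrt n$.

**Labels, lists and codes.** Each agent independently takes label $j$ with probability $q=n^{-1/2}$, for each $j=1,\dots,L$. With the remaining probability it takes no label. For a ball $A$ of $G$, define:

- $Q_j(A)$, the multiset of values of the agents in $A$ with label $j$;
- $\Delta(A)$, the set of values absorbed by every $Q_j(A)$;
- the *bulk* of $A$, consisting of its unlabeled agents with values in $\Delta(A)$;
- the *list* of $A$, giving the identifier, label and value of every other agent in $A$.

As $A$ grows, so do $\Delta(A)$, $\Lambda(\Delta(A))$ and the bulk.

Let $a$ be a word supported in $A$. A *code* of $a$ at $A$ is a multiset over $\Delta(A)$ that has the same size as

$$\sum_{s\in\mathrm{bulk}(A)}a_s[x_s]$$

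and is congruent to it modulo $\Lambda(\Delta(A))$. Adding codes gives a code of the sum of the words. By Lemma IV.1, a code can be compressed to fewer than $\kappa$ distinct values. For the words of Lemma IV.4 it then occupies $O(b(b+\gamma))$ bits.

**Execution.** The agents follow the schedule of Lemma IV.4, sending a compressed code in place of each word. In every round they also broadcast their lists.

The invariant is that after round $t$ each agent knows the list of its radius-$t$ ball, and a code at that ball of every word it holds. At $t=0$ the bulk is empty and the invariant is immediate.

For the inductive step, an agent's new ball $A'$ is the union of its own and its neighbors' previous balls. Their lists contain all labeled agents of $A'$, so they determine $\Delta(A')$. An agent of $A'$ outside the bulk is outside the bulk of every smaller ball, so it appears in one of these lists. Filtering the lists therefore gives the list of $A'$.

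Now take a code of a word $a$ at one of the previous balls $A$. Add $a_s[x_s]$ for each agent $s$ that is in the list of $A$ and in the bulk of $A'$. The result is a code of $a$ at $A'$. This update applies to all words, including those in couriers, and it restores the invariant.

**Output.** At time $\mathrm{ecc}(v)$, the ball of $v$ is $V$. Let $X$ be the multiset of bulk values. The difference of the codes of $a_v^+$ and $a_v^-$ is congruent to $X$ modulo $\Lambda(\Delta(V))$.

Agent $v$ searches for a multiset $Y$ over $\Delta(V)$, of size at most $n$, in this congruence class. One exists, namely $X$. It outputs the product of $Y$ and all listed values. The listed values include $\sum_jQ_j(V)$, so by Proposition IV.3 the output equals $f(x)$. This holds for every choice of labels.

**Bandwidth.** Fix a ball and a label. Its sample, of rate $q$, can be coupled to contain $R=\lceil5\log n\rceil$ independent samples of rate $q/R$. By Lemma IV.2(b) and Markov's inequality, each of these leaves at most $2\kappa R/q$ agents unabsorbed with probability at least $1/2$. The full sample does so except with probability $n^{-5}$.

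There are at most $n^2$ balls and $n$ labels. By Chernoff's bound, at most $2L\sqrt n$ agents are labeled, except with probability $n^{-2}$. So with probability at least $1-2/n^2$, every list has $O(b^7\sqrt n\log n)$ entries, of $O(b+\log n)$ bits each.

Since $nk+n^2/r=O(n^{3/2}\sqrt\gamma)$, Lemma II.1 then gives bandwidth

$$O\!\left(n^{3/2}b^7(b+\log n)\log n+n^{3/2}\sqrt\gamma\;b(b+\gamma)\right)=O\!\left((nD)^{3/2}b^8\log^3n\right).$$

In the exceptional event the lists total $O(n^2(b+\log n))$ bits, so the expectation obeys the same bound. ∎

For large diameter we use the standard fact that a small set of vertices meets many long paths [16].

**Lemma IV.6 (Bound for large diameter).** *Under the assumptions of Proposition IV.5, there is a deterministic time-optimal algorithm with bandwidth $O(n^2b\log n/D)$.*

*Proof.* Call $w$ *timely* for $(s,v)$ if $\mathrm{dist}(s,w)+\mathrm{dist}(w,v)\le\mathrm{ecc}(v)$. If $\mathrm{dist}(s,v)\ge\mathrm{ecc}(v)/2$, consider a shortest path from $s$ to $v$. Otherwise consider the agents within distance $\mathrm{ecc}(v)/4$ of $v$. Since $\mathrm{ecc}(v)\ge D/2$, either set consists of at least $D/8$ timely agents.

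A random choice shows that some set of $O(n\log n/D)$ relays contains a timely agent for every pair. Assign each pair to one such relay.

Every agent sends its value to every relay by a courier on a shortest path. At time $\mathrm{ecc}(v)-\mathrm{dist}(w,v)$, relay $w$ sends $v$ one courier with the product of those $x_s$ for which $(s,v)$ is assigned to $w$. Agent $v$ multiplies what it receives. Lemma II.1 gives the bound. ∎

**Theorem IV.7 (Bandwidth complexity of time-optimal consensus).** *Assume that the network is known and that $f$ is hierarchically computable on $b$-bit values. Then $f$ has a randomized, error-free, time-optimal algorithm with expected bandwidth*

$$O\!\left(\min\{(nD)^{3/2},\,n^{9/5}\}\;b^8\log^3n\right).$$

*If $b=n^{o(1)}$ and $21\le D_0=n^{o(1)}$, the optimal expected bandwidth, in the worst case over such functions and over networks of diameter at most $D_0$, is $n^{3/2+o(1)}$.*

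*Proof.* Use Proposition IV.5 if $D\le n^{1/5}$, and Lemma IV.6 otherwise. The lower bound is Proposition III.1 with $\sigma=0$. ∎

## V. A tunable algorithm for sums

For a sum, the modulus can be fixed in advance. This removes the dependence on $D$ and allows values to be split into digits and pipelined.

**Proposition V.1 (Bandwidth complexity of the tunable algorithm).** *Assume that the network is known and that the inputs are $b$-bit nonnegative integers. Let $m=n/(\sigma+1)$. A deterministic algorithm computes the exact sum with slack $\sigma$ and bandwidth $O(n\log n+(b+\log n)m^{3/2})$.*

*Proof.* Put $h=\lfloor\sigma/9\rfloor$, $\mu=n/(h+1)=\Theta(m)$ and $r=\lceil\sqrt\mu\,\rceil$. Split each input into $\beta=\lceil b/\lceil\log n\rceil\rceil$ digits smaller than $2n$. It suffices to compute the digit sums in $\mathbb F_p$, for a prime $2n^2<p\le4n^2$.

Choose a maximal set $C$ of *centers* at pairwise distances greater than $2h$. Their radius-$h$ balls are disjoint and have at least $h+1$ agents each, so $|C|\le\mu$. Connect every agent to a nearest center by a forest of depth at most $2h$. The algorithm has three phases.

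**Phase 1** computes the digit sums of each tree at its center. Divide the digit positions evenly into batches $0,\dots,h$. An agent at depth $\delta\ge1$ sends its branch's sums for batch $j$ in round $2h-\delta+j+1$. The phase takes $3h$ rounds.

**Phase 2** gives every center the total; we count its rounds from its start. In each round, every agent broadcasts $\rho=\lceil r\beta/(h+1)\rceil$ linear combinations of the mixing symbols it has received and, if it is a center, of its own $\beta$ sums.

For each center $c$, form collectors and pieces with root $c$ and marked set $C$. We claim that the coefficients can be chosen so that, for every $c$, the symbols held by the collectors $w$ at times $\mathrm{ecc}(c)-\mathrm{dist}(w,c)+h$ jointly span all $|C|\beta$ sums.

For a single $c$, plain forwarding achieves this. Divide the at most $r\beta$ sums of each piece into batches $0,\dots,h$ of size at most $\rho$. In round $\mathrm{ecc}(c)-\delta+j+1$, an agent at depth $\delta$ forwards the batch-$j$ sums from its branch of the piece.

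Thus the determinant of some $|C|\beta$ symbols held by these collectors is a nonzero polynomial in the coefficients. We conclude as in the algebraic proof of the multicast theorem [17]. Varying one coefficient changes the matrix by a multiple of a matrix of rank at most one, so the determinant has degree at most one in each coefficient. The product of the $|C|$ determinants therefore has degree less than $p$ in each coefficient, and it is nonzero at some point over $\mathbb F_p$. This proves the claim.

Each of the $\beta$ overall digit sums is now a sum of terms that the collectors of $c$ can compute separately. Each collector sends its $\beta$ terms to $c$ in one courier, which arrives by round $\mathrm{ecc}(c)+h$.

**Phase 3** sends the result down each tree in batches, in $3h$ rounds.

An agent $v$ with center $c$ finishes by time $\mathrm{ecc}(c)+7h\le\mathrm{ecc}(v)+9h$. Each message has $O(\rho)$ symbols besides couriers, and the couriers total at most $\beta\mu^2/r$ symbols. By Lemma II.1, $O(n+\beta\mu^{3/2})$ symbols of $O(\log n)$ bits are on the air at any instant. ∎

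Suppose that $b\ge\log n$, that $bm^{3/2}\ge n\log n$, and that $m$ exceeds the constant of Proposition III.1. Then the upper and lower bounds differ by a factor $O(\log^{3/2}m)$.

## VI. Conclusions

On a known network, no hierarchically computable function of $n^{o(1)}$-bit values needs quadratic bandwidth to match the speed of flooding. When the diameter is also $n^{o(1)}$, the sum is the hardest such function, up to a factor $n^{o(1)}$. The reason is algebraic: once a short list of inputs is set aside, the effect of all the others is determined by an element of an abelian group.

Our analysis has several limitations. First, the integer coefficients of Lemma IV.4 grow with $D$, and for unrestricted diameter we leave a gap between the exponents $3/2$ and $9/5$. Second, the factor $b^8$ makes the general bound asymptotic rather than practical, and we do not know whether a linear dependence on $b$ is possible. Third, the general algorithm uses private randomness to keep its lists short, and exhaustive search to compress and decode. Finally, all our schedules are computed from a fixed topology, so they lack the robustness of flooding to link failures.
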